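# THE CAPACITY OF A REFERENCE INDICATOR IN PENALIZED STRUCTURAL EQUATION MODELING

Claude

*Autonomous unpublished manuscript*

In penalized likelihood (PL) for structural equation modeling (SEM), a latent scale is commonly set by fixing the loading of one reference indicator. We ask how much shrinkage that loading can support. When the sample covariance matrix is nonsingular, we bound the net shrinkage attached to a latent variable by an explicit function of the squared multiple correlation of its reference indicator. The bound holds at every stationary point and every penalty level, and it has two consequences. First, PL need not connect the exploratory and confirmatory estimates. We give a necessary condition for an absolutely continuous path of local maximizers between them, and it fails in a six-indicator model for $\ell_1$, SCAD, and MCP. Second, consider a normal factor model with $P$ indicators, $\sqrt N\ll P\ll N$, and order $\sqrt N$ nonvanishing cross-loadings per factor. Every consistent $\ell_1$ solution then has a false positive rate above an explicit positive floor, however it is tuned. For uncorrelated population factors the floor is attained, and effects coding of the latent scales removes it.

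Key words: structural equation modeling, penalized likelihood, reference indicator, solution path, false positive rate, effects coding.

## 1. Introduction

A latent variable has no unit of its own, so every structural equation model must supply one. Under maximum likelihood (ML) this choice leaves the fitted covariance matrix unchanged, although it can affect Wald tests (Gonzalez & Griffin, 2001). Under penalized likelihood (PL) the choice becomes part of the estimator.

Huang, Chen, and Weng (2017) developed a semi-confirmatory PL method in which each parameter is fixed, free, or penalized. They recommend fixing one loading per latent variable, at a value that makes its variance close to one. They also describe the penalty level as moving the estimate along a continuum between traditional SEM and exploratory SEM (Asparouhov & Muthén, 2009).

These two proposals interact. Penalized coefficients can be made smaller by changing the variance of a latent variable, and only the fit of its reference indicator resists the change. The current study asks how much resistance one indicator can offer, and which models are lost when it is not enough.

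Earlier theory concerns other parts of the problem. Hirose and Yamamoto (2014, 2015) and Liu, Wallin, Chen, and Moustaki (2023) study penalized factor analysis with unit factor variances. The latter two papers identify the small-penalty limit as a rotated ML estimate, assuming that the path is continuous near zero. The oracle theorems of Huang et al. (2017) concern SCAD and MCP with a fixed number of indicators. In regression, known obstacles to lasso selection are correlated predictors (Zhao & Yu, 2006) and shrinkage noise when the number of effects is proportional to $N$ (Su, Bogdan, & Candès, 2017). The obstacle found here arises with uncorrelated factors and only order $\sqrt N$ effects.

Our starting identity adapts a known idea. Scale invariance forces ML estimates to satisfy $\operatorname{diag}(\hat\Sigma^{-1}S)=I$ (Browne, 1982; Dijkstra, 1990), and rescaling symmetries give balance laws in neural networks (Du, Hu, & Lee, 2018). To our knowledge, the resulting bound for PL and its consequences are new.

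Section 2 sets up the method, and Sect. 3 gives the bound. Section 4 treats the solution path, and Sect. 5 the false positive rate. Section 6 contains numerical illustrations, and Sect. 7 concludes. Proofs are in the appendices.

## 2. The PL Method and Its Load

Let $Y=\nu+\Lambda\eta+\epsilon$ and $\eta=\mathrm B\eta+\zeta$, with $P$ observed and $M$ latent variables. The implied covariance matrix is
$$\Sigma(\theta)=\Lambda(I-\mathrm B)^{-1}\Phi(I-\mathrm B)^{-\mathrm T}\Lambda^{\mathrm T}+\Psi,$$
where $\Phi$ and $\Psi$ are positive definite and $I-\mathrm B$ is nonsingular. The intercepts and the diagonal of $\Psi$ are free. For a nonsingular sample covariance matrix $S$, the PL criterion is
$$\mathcal U(\theta,\gamma)=\mathcal L(\theta)-\sum_{q\in\mathcal C}\rho(|\theta_q|,\gamma),\qquad \mathcal L(\theta)=-\tfrac12\log|\Sigma|-\tfrac12\operatorname{tr}(\Sigma^{-1}S),$$
where $\mathcal C$ indexes the penalized parameters. The derivative $\rho'(t,\gamma)$ in $t$ is

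- $\gamma$ for $\ell_1$,
- $\min\{\gamma,(\delta\gamma-t)_+/(\delta-1)\}$ for SCAD,
- $(\gamma-t/\delta)_+$ for MCP.

A point is *stationary* if $\partial\mathcal L/\partial\theta_q$ is zero for free parameters, equals $\rho'(|\theta_q|,\gamma)\operatorname{sign}\theta_q$ for nonzero penalized parameters, and lies in $[-\gamma,\gamma]$ for zero penalized parameters. Every local maximizer is stationary.

Define the *load* of a penalized parameter by
$$\omega_q=|\theta_q|\,\rho'(|\theta_q|,\gamma),$$
and set $\omega_q=0$ for other parameters. The load is the size of an estimate times the force shrinking it. For $\ell_1$, the total load is the penalty term itself.

## 3. The Capacity of a Reference Indicator

Assign a weight $v_p$ to each observed variable and a weight $u_m$ to each latent variable. Give the parameters the following degrees $d_q$:
$$\lambda_{pm}:\ v_p-u_m,\qquad \beta_{mk}:\ u_m-u_k,\qquad \phi_{mk}:\ u_m+u_k,\qquad \psi_{pp'}:\ v_p+v_{p'}.$$
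The weights are *admissible* if every nonzero fixed parameter has degree zero. Let
$$\kappa_p=\{S_{pp}(S^{-1})_{pp}\}^{1/2}=(1-R_p^2)^{-1/2},$$
where $R_p^2$ is the sample squared multiple correlation of $Y_p$ with the other observed variables.

**Theorem 1.** (Capacity) *For any admissible weights and any $\gamma\ge0$, every stationary point satisfies*
$$\sum_{q\in\mathcal C}d_q\omega_q\le\frac12\sum_{p=1}^P\left(|v_p|\kappa_p-v_p\right).\tag{1}$$

The theorem needs neither a correct model nor identifiability. Its right side depends only on the data and the weights.

We speak of *reference scaling* when the only nonzero fixed parameters are $\lambda_{11},\dots,\lambda_{MM}$, so that $Y_m$ is the reference indicator of $\eta_m$.

**Corollary 1.** *Under reference scaling, the following hold at every stationary point.*

(a) *Suppose the penalized parameters are paths that form no directed cycle. Let $j_m$ be the length of the longest chain of them ending at $\eta_m$. Then the total load is at most $\sum_m j_m(\kappa_m-1)/2$.*

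(b) *Suppose the penalized parameters are loadings. Then for each $m$,*
$$\sum_{p\ne m}\omega(\lambda_{pm})-\sum_{k\ne m}\omega(\lambda_{mk})\le\frac{\kappa_m+1}{2}.\tag{2}$$
*Summing over $m$, the total load on the loadings of nonreference indicators is at most $\sum_m(\kappa_m+1)/2$.*

Parts (a) and (b) cover Examples 2 and 1 of Huang et al. (2017), respectively. Suppose that paths into one latent variable are explored and its reference indicator has $R^2=.5$. Then every $\ell_1$ solution has $\gamma\sum_k|\hat\beta_{mk}|\le(\sqrt2-1)/2\approx.207$, however many predictors there are.

## 4. The Path Between the Exploratory and Confirmatory Models

Let $\theta_E$ be the ML estimate with all penalized parameters freed, and $\theta_C$ the ML estimate with all of them fixed at zero. Assume that both exist and are unique. Define
$$x_E=\sum_{q\in\mathcal C}|\theta_{E,q}|,\qquad \gamma_C=\max_{q\in\mathcal C}\left|\frac{\partial\mathcal L(\theta_C)}{\partial\theta_q}\right|.$$
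A *connecting path* is an absolutely continuous map $\gamma\mapsto\hat\theta(\gamma)$ on an interval $[0,\gamma_1]$ that starts at $\theta_E$, ends at $\theta_C$, and consists of local maximizers of $\mathcal U(\cdot,\gamma)$. Write $\log_+x=\max(\log x,0)$.

**Theorem 2.** (Necessary condition for a continuum) *Suppose the total load is at most $K>0$ at every stationary point. Let the penalty be $\ell_1$, or let it be SCAD or MCP with a single penalized parameter. If a connecting path exists, then*
$$\mathcal L(\theta_E)-\mathcal L(\theta_C)\le K\left\{1+\log_+\frac{\gamma_Cx_E}{K}\right\}.\tag{3}$$

Corollary 1 supplies $K$ for recursive penalized paths. It also supplies $K$ for penalized cross-loadings when those of the reference indicators are fixed at zero.

The left side of (3) is the usual $\chi^2$ difference divided by $2N$. The condition can therefore be checked from two ordinary ML fits. When it fails, no algorithm or choice of starting values can produce a connecting path. Section 6 gives such a case.

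## 5. Asymptotic False Positive Rate

Now let $\mathrm B=0$, let $\Phi$ be free and $\Psi$ diagonal, and fix $M\ge2$. The indicators are divided into blocks $I_1,\dots,I_M$ with $m\in I_m$. The *cross-loadings* $\lambda_{pm}$, $p\notin I_m$, receive the $\ell_1$ penalty, and the main loadings are unpenalized. Scales are set either by reference scaling or by *effects coding* (Little, Slegers, & Card, 2006), which fixes the mean main loading of each factor at one.

Write $s_m=\phi_{mm}^{1/2}$. Let $A=\Lambda\operatorname{diag}(s)$ be the loading matrix for standardized factors, with rows $a_p$, and let $C$ be the factor correlation matrix. Put $L_m=\sum_{p\notin I_m}|a_{pm}|$. An indicator is *pure* if its population cross-loadings are zero. Limits are taken as $N\to\infty$, with fixed constants $0<c<\bar c$.

**Condition A.** The data are a normal random sample with covariance matrix $\Lambda^*\Phi^*\Lambda^{*\mathrm T}+\Psi^*$, where $\Phi^*$ is a fixed positive definite correlation matrix. All error variances $\psi_p^*$, all main loadings, and the absolute values of all nonzero cross-loadings lie in $[c,\bar c]$. Each block contains at least $cP$ pure indicators.

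**Condition B.** $\sqrt N/P\to0$ and $P/N\to0$.

**Condition C.** The reference indicators are pure, and $\lambda^*_{mm}$ and $\psi_m^*$ do not depend on $N$.

**Condition D.** For each $m$, $L_m^*/\sqrt N\to r_m\in(0,\infty)$, where $L_m^*=\sum_{p\notin I_m}|\lambda^*_{pm}|$.

Consider a sequence of stationary points whose penalty levels may depend on the data in any way. It is *regular* if
$$\max_{p,m}|a_{pm}|,\quad \max_p(\psi_p+\psi_p^{-1}),\quad \|C^{-1}\|,\quad P\|(A^{\mathrm T}A)^{-1}\|$$
are bounded in probability. This excludes Heywood cases and degenerate factors. It is *consistent* if, in addition,
$$\max_{p>M}\left(\|a_p-\lambda_p^*\|+|\psi_p-\psi_p^*|\right)+\|C-\Phi^*\|\to_{\mathbb P}0.$$
Consistency is not required of the reference indicators or of the factor variances.

Let $\mathcal N_m=\{p\notin I_m:\lambda^*_{pm}=0\}$. The false positive rate $\mathrm{FP}_m$ is the proportion of $p\in\mathcal N_m$ with $\hat\lambda_{pm}\ne0$. For a standard normal $Z$, define
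$$F_m(\tau)=\frac1{|\mathcal N_m|}\sum_{p\in\mathcal N_m}\mathbb P\left(|Z|>\tau\sqrt{\psi_p^*}\right).$$
Finally, with $\phi^{mk}$ denoting the entries of $\Phi^{*-1}$, let
$$\kappa_m^*=\left(1+\frac{\lambda_{mm}^{*2}}{\psi_m^*}\right)^{1/2},\qquad \tau_m=\frac{1+\kappa_m^*}{2r_m},\qquad \bar\tau_m=\frac{\sum_k|\phi^{mk}|\tau_k}{\sqrt{\phi^{mm}}}.$$
Note that $\bar\tau_m=\tau_m$ when $\Phi^*=I$.

**Theorem 3.** (False positive floor) *Assume Conditions A–C. In parts (a)–(c), use reference scaling.*

(a) *If a regular sequence has $\min_mL_m/\sqrt N\to_{\mathbb P}\infty$, then the proportion of cross-loadings estimated as zero tends to zero in probability.*

(b) *Under Condition D, every consistent sequence satisfies*
$$\mathrm{FP}_m\ge F_m(\bar\tau_m)-o_{\mathbb P}(1).$$

(c) *Assume Condition D and $\Phi^*=I$, and fix each $\lambda_{kk}$ at $\lambda^*_{kk}$. For each $m$ there are a nonrandom $\gamma$ of order $N^{-1/2}$ and, with probability tending to one, a consistent sequence of local maximizers with*
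$$\mathrm{FP}_m=F_m(\tau_m)+o_{\mathbb P}(1),\qquad s_m\to_{\mathbb P}\frac{\kappa_m^*}{\kappa_m^*-1}.$$

(d) *Assume Condition D and $\Phi^*=I$, and use effects coding with $\gamma=g/\sqrt N$ for any fixed $g>0$. With probability tending to one there is a consistent sequence of local maximizers such that, for all $m$,*
$$\mathrm{FP}_m=F_m(g/\bar\lambda_m)+o_{\mathbb P}(1),$$
*where $\bar\lambda_m$ is the mean population main loading in $I_m$.*

By part (a), if every factor has many more than $\sqrt N$ true cross-loadings, then every consistent solution is almost completely dense. Parts (b) and (c) give the exact best false positive rate at the critical order $\sqrt N$ for uncorrelated factors. They also show that the constant in (2) cannot be improved. Part (d) locates the cause in the scale setting: on the same data, effects coding makes the rate arbitrarily small while retaining consistency.

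## 6. Numerical Illustrations

The values below are evaluations of formulas, not simulation results.

### 6.1. A Model Without a Connecting Path

Let $\eta_2=\beta\eta_1+\zeta$, with only $\beta$ penalized. Each factor has three indicators, and errors are uncorrelated. In the standardized population, $\beta=.7$, the reference indicator of $\eta_2$ has loading $.5$, and the other five loadings are $.8$. Take $S$ to be the population covariance matrix.

Both ML estimates are unique. The estimate $\theta_E$ fits $S$ exactly, and $\theta_C$ fits its two diagonal blocks exactly. Let $\pi_j=\lambda_j^{\mathrm T}S_{jj}^{-1}\lambda_j$ for the loading vector $\lambda_j$ of block $j$, so that $\pi_1=16/19$ and $\pi_2=35/44$. Then
$$\gamma_Cx_E=\beta^2\pi_1\pi_2=.328,\qquad \mathcal L(\theta_E)-\mathcal L(\theta_C)=-\tfrac12\log(1-\beta^2\pi_1\pi_2)=.199.$$

The reference indicator of $\eta_2$ has $R^2=.2025$, so Corollary 1(a) gives $K=.0599$. The right side of (3) is $.162<.199$. Hence there is no connecting path for $\ell_1$, or for SCAD or MCP with any admissible $\delta$.

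Near this $S$, both ML estimates remain unique and vary continuously. The conclusion therefore holds with probability tending to one in samples from this population.

### 6.2. The Size of the Floor

Table 1 evaluates Theorem 3(c). Attaining the floor requires a substantial inflation of the factor, even though the reference loading was fixed to make its variance one.

TABLE 1. Smallest limiting false positive rate for uncorrelated factors, when the indicators in $\mathcal N_m$ have error variance .5.

| Reliability of reference indicator | $r_m=.5$ | $r_m=1$ | $r_m=2$ | Limit of $s_m$ |
|---|---|---|---|---|
| .3 | .121 | .438 | .698 | 6.12 |
| .5 | .088 | .393 | .670 | 3.41 |
| .7 | .046 | .318 | .617 | 2.21 |

## 7. Conclusion and Future Direction

A reference indicator supports only a bounded load, and that bound restricts the models PL can reach. Analysts can compute $\kappa_m$ before choosing a reference indicator and can check (3) before relying on a continuous path. For $\ell_1$ analyses of long tests, Theorem 3(d) supports effects coding.

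The results do not conflict with the oracle theorems of Huang et al. (2017). SCAD and MCP place no load on estimates larger than $\delta\gamma$, so Theorem 1 does not obstruct an oracle solution.

Several questions remain. Condition (3) is only necessary, and for SCAD and MCP it is proved for one penalized parameter. Theorem 3 assumes normal data and a fixed number of factors. Its lower bound allows correlated factors, but parts (c) and (d) do not. The accuracy of the limits at ordinary test lengths has not been examined.

## Appendix A: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Multiply each parameter $\theta_q$ by $e^{\tau d_q}$. By admissibility, the fixed parameters do not move. The matrix $\Sigma$ becomes $e^{\tau D}\Sigma e^{\tau D}$ with $D=\operatorname{diag}(v)$. Differentiating $\mathcal L$ at $\tau=0$ and using stationarity gives
$$\sum_{q\in\mathcal C}d_q\omega_q=\sum_pv_p\{(\Sigma^{-1}S)_{pp}-1\}.$$

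Let $e_p$ be the $p$th coordinate vector and $k=\Sigma^{-1}e_p$. Stationarity in $\psi_{pp}$ says $k^{\mathrm T}Sk=k^{\mathrm T}e_p$. In the inner product $\langle x,y\rangle_S=x^{\mathrm T}Sy$, this is equivalent to
$$\|k-\tfrac12S^{-1}e_p\|_S^2=\tfrac14(S^{-1})_{pp}.$$
By the Cauchy–Schwarz inequality,
$$|(\Sigma^{-1}S)_{pp}-\tfrac12|=|\langle k-\tfrac12S^{-1}e_p,\,e_p\rangle_S|\le\kappa_p/2.$$
Substitution proves (1). ∎

*Proof of Corollary 1.* For (a), take $u_m=v_m=j_m$ for $m\le M$. Every penalized path then has degree at least one, and loads are nonnegative. For (2), take $u_m=v_m=-1$ for the given $m$. In both cases all other weights are zero. ∎

*Proof of Theorem 2.* Let $x(\gamma)=\sum_{q\in\mathcal C}|\hat\theta_q(\gamma)|$. Put $g(\gamma)=\gamma$ for $\ell_1$ and $g(\gamma)=\rho'(x(\gamma),\gamma)$ otherwise. Both functions are absolutely continuous, and $gx\le K$. We use the fact that an absolutely continuous function has derivative zero almost everywhere on each of its level sets.

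At almost every $\gamma$, therefore, the zero penalized coordinates have derivative zero. Let $\mathcal A$ contain the free and nonzero penalized coordinates. Let $z$ contain the signs of the penalized ones, with zeros for the free ones. The equation $\nabla_{\mathcal A}\mathcal L=gz$ holds along the path near $\gamma$. With $H$ the Hessian of $\mathcal L$ on $\mathcal A$, differentiation gives
$$\dot{\mathcal L}=g\dot x,\qquad \dot\theta_{\mathcal A}^{\mathrm T}H\dot\theta_{\mathcal A}=\dot g\dot x.$$
A concave penalty lies below its tangent, so local maximality implies $H\preceq0$. There are three cases.

1. On the set where $g=\gamma$, we have $\dot g=1$ almost everywhere, and hence $\dot x\le0$. This covers $\ell_1$.
2. On the set where $0<g<\gamma$, locally $g=\alpha\gamma-bx$ for constants $\alpha,b>0$. The second-order condition for $\mathcal U$ gives $0\ge\dot g\dot x+b\dot x^2=\alpha\dot x$. Thus $\dot x\le0$ and $\dot g>0$.
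3. On the set where $g=0$, we have $\dot g=0$ almost everywhere.

So $g$ is nondecreasing. On the initial interval where $g=0$, the likelihood is constant, and uniqueness gives $\hat\theta=\theta_E$. Hence $x$ is nonincreasing throughout.

Let $\gamma_2$ be the first zero of $x$. The likelihood is constant after $\gamma_2$, so $\hat\theta(\gamma_2)=\theta_C$. Before $\gamma_2$, $g$ equals the absolute score of some penalized parameter. Continuity and monotonicity then give $g\le\gamma_C$ on $[0,\gamma_2)$. Consequently
$$\mathcal L(\theta_E)-\mathcal L(\theta_C)=\int_0^{\gamma_2}g\,(-\dot x)\,d\gamma\le\int_0^{x_E}\min(\gamma_C,K/x)\,dx,$$
which is at most the right side of (3). ∎

## Appendix B: Proof of Theorem 3(a) and (b)

In Appendices B and C, limits of random quantities are in probability. We use two standard facts.

- The sample covariance matrix of $N$ standard normal vectors in dimension $d\le N$ differs from $I$ by $O_{\mathbb P}(\sqrt{d/N})$ in operator norm (Vershynin, 2018, Theorem 4.6.1).
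- For independent, not necessarily identically distributed points, empirical proportions approach their expectations uniformly over a class of sets of fixed VC dimension (Pollard, 1990).

*The data.* Regress the indicators on the true factor values. This gives
$$S=\tilde\Lambda\tilde\Phi\tilde\Lambda^{\mathrm T}+S_\perp,\qquad \sqrt N(\tilde\lambda_p-\lambda_p^*)=\sqrt{\psi_p^*}\,\tilde\Phi^{-1/2}Z_p,$$
where the $Z_p$ are independent $\mathcal N(0,I_M)$ vectors. Since $P/N\to0$,
$$\tilde\Phi\to\Phi^*,\qquad \|\tilde\Lambda-\Lambda^*\|_F\to0,\qquad \|S_\perp-\Psi^*\|\to0.$$
Condition A gives $\Lambda^{*\mathrm T}\Lambda^*\succeq c^3PI$. By Woodbury's formula, $(\Sigma^{*-1})_{mm}\to1/\psi_m^*$. The first fact then yields $\kappa_m\to\kappa_m^*$.

*The score equations.* Define
$$V=(C^{-1}+A^{\mathrm T}\Psi^{-1}A)^{-1},\qquad W=\Psi^{-1}AV,\qquad b_p=W^{\mathrm T}Se_p,$$
the usual E-step quantities (Rubin & Thayer, 1982). Let $\Gamma=\partial\mathcal L/\partial A$, with rows $\Gamma_p$. Stationarity in $\Phi$ gives
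$$C=V+W^{\mathrm T}SW,\qquad A^{\mathrm T}\Gamma=0.\tag{4}$$
Given (4), the remaining scores are
$$\Gamma_p=\frac{b_p-Ca_p}{\psi_p},\qquad \frac{\partial\mathcal L}{\partial\psi_p}=\frac{S_{pp}-2a_p^{\mathrm T}b_p+a_p^{\mathrm T}Ca_p-\psi_p}{2\psi_p^2}.\tag{5}$$
Put $t_m=\gamma/s_m$. For a cross-loading, $\Gamma_{pm}=t_mz_{pm}$, where $z_{pm}$ is a subgradient of $|\cdot|$ at $a_{pm}$. For a free main loading, $\Gamma_{pm}=0$.

Regularity gives $\|V\|=O_{\mathbb P}(1/P)$. Since $W^{\mathrm T}\Psi W\preceq V$, it also gives $\|W\|_F^2=O_{\mathbb P}(1/P)$. With $T=W^{\mathrm T}\tilde\Lambda\tilde\Phi$, we obtain
$$b_p=T\tilde\lambda_p+W^{\mathrm T}S_\perp e_p,\qquad \sum_p\|W^{\mathrm T}S_\perp e_p\|^2=O_{\mathbb P}(1/P).\tag{6}$$
Equation (4) becomes $C=T\tilde\Phi^{-1}T^{\mathrm T}+o_{\mathbb P}(1)$. Setting $H=C^{-1}T$ and combining (5) and (6),
$$\sqrt N a_p+\psi_p\sqrt N\,C^{-1}\Gamma_p=\sqrt N H\lambda_p^*+\sqrt{\psi_p^*}\,H\tilde\Phi^{-1/2}Z_p+\xi_p,\tag{7}$$
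where
$$H\tilde\Phi^{-1}H^{\mathrm T}=C^{-1}+o_{\mathbb P}(1),\qquad P^{-1}\sum_p\|\xi_p\|^2=O_{\mathbb P}(N/P^2)=o_{\mathbb P}(1).$$

*Counting zeros.* If $p>M$ and $a_{pm}=0$, then (7) implies
$$\left|f^{\mathrm T}\lambda_p^*+\sqrt{\psi_p^*}\,h^{\mathrm T}Z_p\right|\le\psi_p\chi+|\xi_{pm}|.\tag{8}$$
Here $f$ and $h$ are random vectors that do not depend on $p$, and
$$\|h\|^2=(C^{-1})_{mm}+o_{\mathbb P}(1)\ge1-o_{\mathbb P}(1),\qquad \chi=\sqrt N\sum_k|(C^{-1})_{mk}|\,t_k.$$

For each $\varepsilon>0$, only $o_{\mathbb P}(P)$ indices have $|\xi_{pm}|>\varepsilon$. The slabs
$$\{(\lambda,\psi,y):|f^{\mathrm T}\lambda+h^{\mathrm T}y|\le\alpha\psi+\varepsilon\},$$
indexed by $(f,h,\alpha,\varepsilon)$, form a VC class. Apply the second fact to the points $(\lambda_p^*,\psi_p^*,\sqrt{\psi_p^*}Z_p)$. An interval of given length has the largest normal probability when it is centered. Therefore, in any nonrandom set of order $P$ indices, the proportion in a slab is at most the average of
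$$\mathbb P\left(|Z|\le\frac{\alpha\psi_p^*+\varepsilon}{\|h\|\sqrt{\psi_p^*}}\right)\tag{9}$$
plus $o_{\mathbb P}(1)$, uniformly over slabs.

*Part (a).* The reference rows of $A$ are bounded in probability. Corollary 1(b) therefore gives
$$\sum_kt_k\{L_k-O_{\mathbb P}(1)\}=O_{\mathbb P}(1).$$
Hence $\sqrt Nt_k\to0$ for every $k$, and $\chi\to0$. Use (8) and (9) with $\alpha=0$, and let $\varepsilon\downarrow0$.

*Part (b).* Nonzero population cross-loadings are at least $c$ in size, so consistency gives $L_k\ge\{1-o_{\mathbb P}(1)\}L_k^*$. As in part (a), all $t_k$ are $O_{\mathbb P}(N^{-1/2})$. Inequality (2) now gives
$$t_kL_k\le\frac{1+\kappa_k}2+\sum_{j\ne k}t_j|a_{kj}|=\frac{1+\kappa_k^*}2+o_{\mathbb P}(1).$$
Thus $\sqrt Nt_k\le\tau_k+o_{\mathbb P}(1)$. Use (8) and (9) on $\mathcal N_m$ with $\alpha=\sum_k|\phi^{mk}|\tau_k$. Since $\|h\|^2\to\phi^{mm}$ and $\max_{p>M}|\psi_p-\psi^*_p|\to0$, letting $\varepsilon\downarrow0$ proves the claim. ∎

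## Appendix C: Proof of Theorem 3(c) and (d)

Here $\Phi^*=I$ and $\gamma=g/\sqrt N$. By Conditions A and D, only $O(\sqrt N)$ indicators are not pure. We prove (c) first.

*Choice of the penalty level.* Let $w_k=\psi_k^*/\lambda_{kk}^{*2}=1/(\kappa_k^{*2}-1)$, and define for $\sigma>0$
$$h_k(\sigma)=\tfrac12\log\{w_k+(\sigma-1)^2\}+gr_k/\sigma.$$
Then
$$\sigma^2h_k'(\sigma)=\sigma f_k(\sigma)-gr_k,\qquad f_k(\sigma)=\frac{\sigma(\sigma-1)}{w_k+(\sigma-1)^2}.$$
The function $f_m$ attains its maximum $(1+\kappa_m^*)/2$ at $\sigma_m^\circ=\kappa_m^*/(\kappa_m^*-1)$. Choose $g=\sigma_m^\circ\tau_m$. Then $h_m'(\sigma_m^\circ)=0$ and $h_m''(\sigma_m^\circ)>0$.

For $k\ne m$, let $\sigma_k^\circ$ be a global minimizer of $h_k$. One exists because $h_k$ diverges at both ends, and it is isolated because $h_k'$ is a nonzero rational function. So every $\sigma_k^\circ$ is the unique minimizer of $h_k$ on some compact neighborhood $J_k$. Put $\psi_k^\circ=\psi_k^*+\lambda_{kk}^{*2}(\sigma_k^\circ-1)^2$.

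Let the subscript $O$ denote the nonreference indicators. For a small fixed $\varepsilon$, define a compact set $\mathcal K$ by
$$\|A_O-\Lambda_O^*\|_F\le\varepsilon\sqrt P,\qquad \|C-I\|\le\varepsilon,\qquad \psi_p/\psi_p^*\in[\tfrac12,2]\quad(p>M),\tag{10}$$
$$|s_k/\sigma_k^\circ-1|\le\varepsilon,\qquad |a_{kj}|\le1\quad(j\ne k),\qquad \psi_k/\psi_k^\circ\in[\tfrac12,2]\quad(k\le M).$$
Let $\theta^\circ\in\mathcal K$ have the population values of $A_O$, $C$, and $\Psi_O$, together with $s_k=\sigma_k^\circ$, $a_{kj}=0$ for $j\ne k$, and $\psi_k=\psi_k^\circ$.

Let $\hat\theta$ maximize $\mathcal U$ on $\mathcal K$. We show that it is interior. Write $-\mathcal L=D_O+D_R$, where $D_O$ is the marginal term for $Y_O$ and $D_R$ is the conditional term for the reference indicators.

*Step 1: A likelihood bound.* Let $X=\Sigma_O^{*1/2}\Sigma_O^{-1}\Sigma_O^{*1/2}-I$. Then
$$D_O(\theta)-D_O(\theta^\circ)=\mathrm{KL}+\tfrac12\operatorname{tr}\{(\Sigma_O^{-1}-\Sigma_O^{*-1})(S_O-\Sigma_O^*)\},$$
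where
$$2\,\mathrm{KL}=\operatorname{tr}X-\log|I+X|\ge\|X\|_F-\log(1+\|X\|_F).$$
The inequality holds because $x-\log(1+x)\ge|x|-\log(1+|x|)$, and the latter is a concave function of $x^2$ that vanishes at zero.

Put $G=[\Lambda_O^*,\Psi_O^{*1/2}]$, so that $S_O=G(I+\Delta)G^{\mathrm T}$. Both $\|\Delta\|$ and $\|\operatorname{diag}\Delta\|_F$ are $O_{\mathbb P}(\sqrt{P/N})$. The matrix $X'=G^{\mathrm T}(\Sigma_O^{-1}-\Sigma_O^{*-1})G$ has the same Frobenius norm as $X$.

By Woodbury's formula, $X'=D+R$, where $\operatorname{rank}R\le4M$ and $D$ is diagonal with entries $0$ or $\psi_p^*/\psi_p-1\in[-\tfrac12,1]$. The Eckart–Young theorem gives $\|D\|_F^2\le\|X\|_F^2+4M$. Hence $\|D\|_F$ and the nuclear norm of $R$ are $O(1+\|X\|_F)$. Uniformly on $\mathcal K$,
$$D_O(\theta)-D_O(\theta^\circ)=\mathrm{KL}+\tfrac12\operatorname{tr}(X'\Delta)=\mathrm{KL}+o_{\mathbb P}(1)(1+\|X\|_F).\tag{11}$$

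The term $D_R$ is bounded below on $\mathcal K$. At $\theta^\circ$, both $D_R$ and the penalty are $O_{\mathbb P}(1)$; for $D_R$, see (12), which applies directly there. Comparing $\hat\theta$ with $\theta^\circ$ gives $\|X\|_F=O_{\mathbb P}(1)$ and $L_k=O_{\mathbb P}(\sqrt N)$ at $\hat\theta$.

*Step 2: The penalty.* Let $\Pi$ project onto the column space of $A_O$. We have
$$\Sigma_O^{-1}\succeq(I-\Pi)/(2\bar c),\qquad \Lambda_O^{*\mathrm T}\Sigma_O^{-1}\Lambda_O^*\preceq(1+\|X\|)I.$$
Thus $\|(I-\Pi)\Lambda_O^*\|_F=O_{\mathbb P}(1)$. Together with (10), this gives
$$A_O=\Lambda_O^*\Xi+E,\qquad \|E\|_F=O_{\mathbb P}(1),\qquad \Xi=I+O(\varepsilon).$$

For $j\ne k$, sum $|a_{pk}|$ over the pure indicators in $I_j$. This yields
$$P|\Xi_{jk}|=O_{\mathbb P}(L_k+\sqrt P)=o_{\mathbb P}(P).$$
So $\Xi=\operatorname{diag}(\alpha)+o_{\mathbb P}(1)$, where $\alpha_k=\Xi_{kk}$.

Next sum $|a_{pk}|$ over the $O(\sqrt N)$ true cross-loadings in column $k$. The contribution of $E$ is $O_{\mathbb P}(N^{1/4})$, so $L_k\ge\alpha_kL_k^*-o_{\mathbb P}(\sqrt N)$. The penalty at $\hat\theta$ is therefore at least
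$$\sum_kgr_k/\sigma_k-o_{\mathbb P}(1),\qquad \sigma_k=s_k/\alpha_k.$$
If $\varepsilon$ is small enough, then $\sigma_k\in J_k$.

*Step 3: The reference indicators.* Define $V_O$ and $W_O$ as in Appendix B, using only $Y_O$. On $\mathcal K$,
$$\|V_O\|=O(1/P),\qquad \|W_O\|_F^2=O(1/P),\qquad W_O^{\mathrm T}A_O=I-V_OC^{-1}.$$
By Step 2, $W_O^{\mathrm T}\Lambda_O^*=\operatorname{diag}(1/\alpha)+o_{\mathbb P}(1)$. After centering, the factor scores $W_O^{\mathrm T}Y_O$ thus equal $\operatorname{diag}(1/\alpha)\eta$ up to an error with vanishing sample second moment.

The fitted conditional covariance matrix of the reference indicators is $\operatorname{diag}(\psi_k)+o(1)$. Since $a_{kk}=\lambda_{kk}^*s_k$,
$$D_R=\frac12\sum_k\left\{\log\psi_k+\frac{\psi_k^*+\lambda_{kk}^{*2}(\sigma_k-1)^2+\sum_{j\ne k}a_{kj}^2/\alpha_j^2}{\psi_k}\right\}+o_{\mathbb P}(1).\tag{12}$$
Add $gr_k/\sigma_k$ to the $k$th term and minimize over $\psi_k$ and the $a_{kj}$. The result is $h_k(\sigma_k)$ plus a constant. The sum is therefore uniquely minimized by the values at $\theta^\circ$. With (11) and $\mathcal U(\hat\theta,\gamma)\ge\mathcal U(\theta^\circ,\gamma)$, this forces
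$$\|X\|_F\to0,\qquad \sigma_k\to\sigma_k^\circ,\qquad \psi_k\to\psi_k^\circ,\qquad a_{kj}\to0\quad(j\ne k).$$

Let $Q=\Lambda_O^*(\Lambda_O^{*\mathrm T}\Lambda_O^*)^{-1}$, so that $\|Q\|=O(P^{-1/2})$. Then
$$Q^{\mathrm T}\Sigma_OQ=\Xi C\Xi^{\mathrm T}+o_{\mathbb P}(1),\qquad Q^{\mathrm T}\Sigma_O^*Q\to I.$$
Since $X\to0$, we get $\Xi C\Xi^{\mathrm T}\to I$. As $C$ has unit diagonal, $\Xi\to I$ and $C\to I$. Hence $s_k\to\sigma_k^\circ$ and $\|A-\Lambda^*\|_F=o_{\mathbb P}(\sqrt P)$. With probability tending to one, all constraints are slack except possibly those on $\psi_p$, $p>M$.

*Step 4: Interiority and consistency.* The point $\hat\theta$ is now stationary in $\Lambda$ and $\Phi$. The bounds on $V$ and $W$ in Appendix B hold on $\mathcal K$, so (4)–(7) apply. Since $W^{\mathrm T}A\to I$, we have $T\to I$.

By (6), $b_p-\lambda_p^*\to0$ uniformly in $p$. For $p>M$, $\Gamma_p=O(N^{-1/2})$ uniformly, so (5) gives $\max_{p>M}\|a_p-\lambda_p^*\|\to0$. Therefore
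$$\max_{p>M}\left|S_{pp}-2a_p^{\mathrm T}b_p+a_p^{\mathrm T}Ca_p-\psi_p^*\right|\to0.$$
By (5), the derivative in $\psi_p$ points inward at both ends of its interval. So $\hat\theta$ is interior and $\max_{p>M}|\psi_p-\psi_p^*|\to0$. It is a consistent local maximizer.

*Step 5: The false positive rate.* Put $\tau_k^\circ=g/\sigma_k^\circ$, the limit of $\sqrt Nt_k$. For a pure nonreference indicator $p\in I_j$ and $k\ne j$, Eq. (7) becomes
$$\sqrt Na_{pk}+\psi_p^*\tau_k^\circ z_{pk}=y_{pk},\qquad y_{pk}=\vartheta_{kj}\lambda_{pj}^*+\sqrt{\psi_p^*}Z_{pk}+\xi'_{pk}.$$
Here $\vartheta_{kj}=\sqrt NH_{kj}$, and the mean square of the $\xi'_{pk}$ tends to zero. It follows that $a_{pk}\ne0$ exactly when $|y_{pk}|>\psi_p^*\tau_k^\circ$. Moreover, $z_{pk}=\operatorname{clip}\{y_{pk}/(\psi_p^*\tau_k^\circ)\}$, where clip truncates to $[-1,1]$.

It remains to show that $\vartheta_{kj}\to0$. Consider the $(j,k)$ entry of $A^{\mathrm T}\Gamma=0$. Among the indicators in $I_k$, only the reference indicator contributes, and its contribution is $O_{\mathbb P}(1)$ by (5). Hence
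$$\sum_{p\notin I_k}a_{pj}z_{pk}=O_{\mathbb P}(\sqrt N)=o_{\mathbb P}(P).$$
Replace $a_{pj}$ by $\lambda_{pj}^*$, discard the impure and reference indicators, and use the Lipschitz property of clip. At $\vartheta=\vartheta_{kj}$ this gives
$$\frac1P\sum_{p\in I_j\text{ pure}}\lambda_{pj}^*\operatorname{clip}\left(\frac{\vartheta\lambda_{pj}^*+\sqrt{\psi_p^*}Z_{pk}}{\psi_p^*\tau_k^\circ}\right)=o_{\mathbb P}(1).$$

The left side is nondecreasing in $\vartheta$. At any fixed $\vartheta\ne0$, the law of large numbers shows that it has the sign of $\vartheta$ and is bounded away from zero, with probability tending to one. Thus $\vartheta_{kj}\to0$.

All but $o(P)$ members of $\mathcal N_k$ are pure, so $\mathrm{FP}_k=F_k(\tau_k^\circ)+o_{\mathbb P}(1)$. Since $\tau_m^\circ=\tau_m$, part (c) follows.

*Part (d).* Under effects coding, $s_k=|I_k|^{-1}\sum_{p\in I_k}a_{pk}$. Let $O$ contain all indicators, define $\mathcal K$ by (10) alone, and let $\theta^\circ$ be the population point. There is no term $D_R$, and Steps 1 and 2 apply as before.

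Step 2 also gives $s_k=\alpha_k\bar\lambda_k+o_{\mathbb P}(1)$. The penalty at $\hat\theta$ is thus at least $\sum_kgr_k/\bar\lambda_k-o_{\mathbb P}(1)$, and this sum is the penalty at $\theta^\circ$ up to $o(1)$. By (11), $X\to0$. The last paragraph of Step 3 then gives $\Xi\to I$ and $C\to I$, so the constraints on $A$ and $C$ are slack.

For $p\in I_k$, the scores $\Gamma_{pk}$ now equal a common Lagrange multiplier $\mu_k$. The $(k,k)$ entry of $A^{\mathrm T}\Gamma=0$ reads
$$\mu_k|I_k|s_k=-t_kL_k=O_{\mathbb P}(1).$$
Hence $\mu_k=O_{\mathbb P}(1/P)=o_{\mathbb P}(N^{-1/2})$. These multipliers are absorbed into the error terms of Step 4 and into $\xi'_{pk}$. They contribute $O_{\mathbb P}(1)$ to each entry of $A^{\mathrm T}\Gamma$. Steps 4 and 5 therefore hold with $\tau_k^\circ=g/\bar\lambda_k$, which stays in a compact subset of $(0,\infty)$. ∎
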